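# A Square-Root Memory Law for Change-Point Detection from Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online kernel CUSUM of Wei and Xie stores on the order of $\log\gamma/\delta$ samples to detect a change of squared Maximum Mean Discrepancy $\delta$ with delay of order $\log\gamma/\delta$, where $\gamma$ is the Average Run Length. We determine how far this memory can be reduced in the worst case. We consider independent data, bounded kernels, and procedures that process the reference data offline and then see the stream only through kernel evaluations with stored samples. For every such kernel, a constant multiple of $\min\{\sqrt{\log\gamma/\delta},\,1/\delta\}$ samples suffices for delay $O(\log\gamma/\delta)$. For the Gaussian and linear kernels in high dimension, a smaller constant multiple forces a delay of at least $\sqrt\gamma/4$. For the linear kernel we also bound the leading constant as $\delta\to0$. The critical memory is $(4+o(1))/\delta$ when $\log\gamma\gg1/\delta$. It lies between $1.27$ and $1.42$ times $\sqrt{\log\gamma/\delta}$ when $\log(1/\delta)\ll\log\gamma\ll1/\delta$.

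## 1. Introduction

An online change-point detector monitors a data stream and should raise an alarm soon after the distribution changes. Its quality is measured by the Expected Detection Delay (EDD), subject to a lower bound $\gamma$ on the Average Run Length (ARL) to a false alarm. When both distributions are known, the Cumulative Sum (CUSUM) procedure of Page (1954) is asymptotically optimal (Lorden, 1971) and stores a single number.

When the distributions are unknown, a common substitute for the likelihood ratio is the kernel Maximum Mean Discrepancy (MMD) of Gretton et al. (2012). MMD statistics compare samples with one another, so samples have to be stored. Their number governs both the memory and the work per observation.

Wei and Xie (2022) studied this cost for their online kernel CUSUM, which maximizes the Scan $B$-statistics of Li et al. (2019) over a window. For squared MMD $\delta$, their analysis gives a delay and an optimal window length both of order $\log\gamma/\delta$, up to factors depending on the kernel and the pre-change distribution. The procedure stores this window together with $N$ reference blocks of the same length. The window is optimal in comparison with the same statistic run on the whole past. This leaves open whether another procedure can attain the same order of delay with far fewer samples. Table 1 lists the existing requirements.

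**Table 1.** Storage used in the analysis of kernel detection procedures, up to constants.

| Procedure | Storage |
|---|---|
| Online kernel CUSUM (Wei and Xie, 2022) | $(N+1)\log\gamma/\delta$ samples |
| MMD-CUSUM (Chen et al., 2024) | at least $1/\delta$ samples |
| Random features, error level $\alpha$, no reference data (Kalinke and Gavioli-Akilagun, 2025) | at least $\log(1/\alpha)/\delta^2$ features |
| This paper | $\min\{\sqrt{\log\gamma/\delta},\,1/\delta\}$ samples |

We answer the question, in the worst case over distributions, for procedures that access the stream through kernel evaluations. The required memory is the *square root* of $\log\gamma/\delta$ until it reaches order $1/\delta$, after which it no longer grows with $\gamma$. Below a constant fraction of this level, the delay is at least a power of $\gamma$.

The square root has a simple source. If at most $w\le1/\delta$ reference samples are kept, some change of size $\delta$ is completely invisible with probability at least $\frac14e^{-O(w^2\delta)}$, and the detector must then wait for a false alarm. Conversely, a randomized choice of the samples fails on any given change with probability $O(e^{-cw^2\delta}+1/\gamma)$ for a constant $c>0$. A failure costs time of order $\gamma$, so the transition occurs when $w^2\delta$ is of order $\log\gamma$.

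### 1.1. Literature

*Kernel change-point detection.* Flynn and Yoo (2019) run a CUSUM on linear-time MMD statistics and draw fresh reference samples throughout. Chen et al. (2024) analyze a CUSUM on the MMD of disjoint blocks. The sufficiency of order $1/\delta$ samples is implicit in that approach, and we also use a CUSUM over disjoint stretches of data. Memory has also been reduced by subsampling (Kalinke et al., 2022) and by random features (Kalinke and Gavioli-Akilagun, 2025; Jiang and Bodenham, 2026). Kalinke and Gavioli-Akilagun prove a minimax lower bound on the delay without a memory constraint. To our knowledge, the square-root upper bound and the lower bounds on stored samples are new.

*Compression of kernel statistics.* Discrepancy theory yields small subsets that approximate kernel means (Phillips and Tai, 2020). Sub-Gaussian guarantees for a single test function appear in Dwivedi and Mackey (2022), and Carrell et al. (2025) obtain such guarantees from the Gram–Schmidt walk. Our offline stage follows this line. Domingo-Enrich et al. (2023) and Chatalic et al. (2025) use thinning and Nyström approximation for two-sample tests. Wei and Huang (2022) report numerical gains from careful subsampling of the reference data in change-point detection. Our online statistic combines block averaging (Zaremba et al., 2013) and sample splitting (Shekhar et al., 2022) with a low-rank correction.

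*Lower bounds for kernel methods.* Cesa-Bianchi et al. (2015) study learning with restricted access to the kernel matrix. Arguments based on the rotation invariance of kernel algorithms are also known in learning theory (Warmuth and Vishwanathan, 2005). Our reflection argument is of this kind.

## 2. Methodology

### 2.1. Preliminaries

The reference samples $X_1,\dots,X_M$ have distribution $p$. The observations $Y_t$ have distribution $p$ for $t\le\kappa$ and $q$ for $t>\kappa$. All these variables are independent. We write $\mathbb P_\kappa$ and $\mathbb E_\kappa$ for probability and expectation, with $\kappa=\infty$ meaning no change. Both include the reference samples and any randomization. For a stopping time $T\ge1$, the ARL is $\mathbb E_\infty[T]$. Following Pollak (1985), we set
$$\mathrm{EDD}_{p,q}(T)=\sup_{\kappa\ge0:\ \mathbb P_\infty(T>\kappa)>0}\mathbb E_\kappa[T-\kappa\mid T>\kappa].$$
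Our lower bounds under a memory constraint hold for the smaller quantity $\mathbb E_0[T]$ used by Wei and Xie (2022).

We assume throughout:

**(A1)** The kernel $k$ is measurable and positive semi-definite, $k(x,x)\le1$, and its reproducing kernel Hilbert space $\mathcal H$ is separable.

Let $\phi(x)=k(x,\cdot)$. For a distribution $\pi$ and $h\in\mathcal H$, put
$$\mu_\pi=\mathbb E_{Y\sim\pi}\,\phi(Y),\qquad s_\pi(h)^2=\mathbb E_{Y\sim\pi}\langle h,\phi(Y)\rangle^2 .$$
Then $s_\pi$ is a seminorm and $s_\pi(h)\le\|h\|$. The squared MMD is $\mathcal D(p,q)=\|\mu_p-\mu_q\|^2\le4$. We fix $\gamma\ge2$ and $\delta\in(0,1]$, and aim to detect every change with $\mathcal D(p,q)\ge\delta$.

### 2.2. Procedures with Limited Memory

**Definition 1.** A *$w$-point procedure* has an independent random seed and works in two stages.

1. *Offline.* It reads $X_1,\dots,X_M$ without restriction and selects $I\subset\{1,\dots,M\}$ with $|I|\le w$. The points $X_i$, $i\in I$, are stored.
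2. *Online.* At time $t$ it is given the Gram matrix of $Y_t$ and the stored points. It decides whether to stop and which of these points, at most $w$, to store. The decisions may be any measurable functions of the seed, the reference data and all Gram matrices seen so far.

A discarded point cannot enter later kernel evaluations. Numerical memory and computing time are unlimited. The online kernel CUSUM with window $B$ and $N$ reference blocks is an $(N+1)B$-point procedure. Procedures that compute explicit features of $Y_t$, such as random Fourier features, are outside this class.

The minimax delay is
$$\mathcal E_k(w,\gamma,\delta)=\inf_{M,\,T}\ \sup_{\mathcal D(p,q)\ge\delta}\mathrm{EDD}_{p,q}(T),$$
where $T$ ranges over $w$-point procedures with $\mathbb E_\infty[T]\ge\gamma$ for every $p$.

### 2.3. The Gram–Schmidt Walk

We use the following result.

**Lemma 1** (Bansal et al., 2019; Harshaw et al., 2024). *Given vectors $v_1,\dots,v_M$ of Euclidean norm at most one and $z^0\in[-1,1]^M$, the Gram–Schmidt walk returns in polynomial time a random $z\in\{-1,1\}^M$ such that, for every vector $h$,*
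$$\mathbb E\exp\Big\langle h,\sum_i(z_i-z_i^0)v_i\Big\rangle\le e^{\|h\|^2/2}.$$

The walk is due to Bansal et al. and this constant to Harshaw et al.; see also Anand et al. (2026, Theorem 2.2). The lemma applies to vectors in a Hilbert space after factoring their Gram matrix.

## 3. Proposed Detection Procedure

Let $\bar\mu=M^{-1}\sum_i\phi(X_i)$. The offline stage replaces $\bar\mu$ by a combination $\hat\mu$ of stored points. Write
$$\zeta=\bar\mu-\hat\mu,\qquad h_\pi=\mu_\pi-\bar\mu,\qquad c_0=\|\bar\mu\|^2-2\langle\bar\mu,\hat\mu\rangle .$$
The compression error $\|\zeta\|^2$ can be of order $1/w$, which is much larger than $\delta$ in the square-root regime. We subtract it exactly by recording the number $c_0$. When the stream has distribution $\pi$, we estimate
$$\theta_\pi=\|\mu_\pi\|^2-2\langle\mu_\pi,\hat\mu\rangle-c_0=\|h_\pi\|^2+2\langle h_\pi,\zeta\rangle.\tag{1}$$
The compression error enters $\theta_\pi$ only through one inner product, which Lemma 1 controls.

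We estimate $\theta_\pi$ in *rounds*. A round with integer parameters $m$ and $L$ uses $m+2Lm^2$ consecutive observations. Let $u_1,\dots,u_m$ be the features $\phi(\cdot)$ of the first $m$ observations. Define Kaczmarz-type operators on $\mathcal H$ by
$$R_0f=f,\qquad R_if=R_{i-1}f-\langle R_{i-1}f,u_i\rangle u_i,\qquad R=\frac1m\sum_{i=1}^mR_i .$$
Split the remaining observations into $J=Lm$ consecutive pairs of blocks, each block of size $m$. Let $A_j,B_j\in\mathcal H$ be the mean features of the two blocks in pair $j$, and let $\bar A,\bar B$ be their averages over $j$. The round statistic is
$$S=\frac1J\sum_{j=1}^J\langle RA_j,B_j\rangle+\langle(\mathrm{Id}-R)\bar A,\bar B\rangle-\langle\hat\mu,\bar A+\bar B\rangle-c_0.\tag{2}$$
The low-rank part $\mathrm{Id}-R$ is averaged over the whole round. The remainder has so little variance that comparing adjacent blocks is enough.

---

**Algorithm 1** (Thinned kernel CUSUM)

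*Input:* $w,\gamma,\delta$ and $\varepsilon\in(0,1/2]$. Set
$$r=\lceil(1-\varepsilon)w\rceil,\quad L=\lceil22000/\varepsilon^2\rceil,\quad\Gamma=\lceil2\gamma\rceil,\quad b=\lceil\log_9(4\Gamma)\rceil.$$

1. Construct $\hat\mu$ by the first rule that applies, and record $c_0$.
   - (a) If $r\ge M$, store all reference samples and set $\hat\mu=\bar\mu$.
   - (b) If $r\ge4(1-\varepsilon)^{-3}/\delta$, choose $i_1,\dots,i_r$ in turn, repetitions allowed, with $i_n$ minimizing $\|\sum_{l\le n}(\phi(X_{i_l})-\bar\mu)\|$. Set $\hat\mu=r^{-1}\sum_l\phi(X_{i_l})$.
   - (c) Otherwise apply Lemma 1 with $v_i=(\sqrt{1-\varepsilon}\,\phi(X_i),\sqrt\varepsilon)$ and $z_i^0=2r/M-1$, and let $I=\{i:z_i=1\}$. Repeat independently until $|I|\le r+\varepsilon^{-1/2}$. Set $\hat\mu=r^{-1}\sum_{i\in I}\phi(X_i)$.
2. Let $\delta_\ell=4^{-\ell}$, and let $\ell_*$ be the least $\ell\ge0$ with $\delta_\ell\le\delta$. For each $\ell=0,\dots,\ell_*$ in parallel, divide the stream into rounds with $m=2^\ell$, and set $W_\ell=0$.
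3. After each round at scale $\ell$, set $\xi=1$ if $S\ge\varepsilon\delta_\ell/2$ and $\xi=-1$ otherwise. Update $W_\ell\leftarrow\max\{W_\ell+\xi,0\}$.
4. Stop when some $W_\ell$ reaches $b$, or at time $\Gamma$ if that comes first.

---

Rule (b) is the greedy form of Maurey's sampling argument, closely related to kernel herding. The deadline $\Gamma$ bounds the cost of an unlucky offline stage.

We assume in what follows that
$$w\ge\frac{10}{\varepsilon^{3/2}\sqrt\delta},\qquad M\ge\frac{48^2\big(1+\sqrt{2\log(6\gamma)}\big)^2}{\varepsilon^2\delta}.\tag{3}$$
Thus $O_\varepsilon(\log\gamma/\delta)$ reference samples are enough.

### 3.1. Recursive Computation

For $f\in\mathcal H$, let $t_i=\langle R_{i-1}f,u_i\rangle$. Then
$$t_i=\langle f,u_i\rangle-\sum_{l<i}t_l\langle u_l,u_i\rangle,\qquad(\mathrm{Id}-R)f=\sum_{i=1}^m\frac{m-i+1}m\,t_iu_i .$$
Hence $\langle(\mathrm{Id}-R)f,g\rangle$ can be computed from the $2m$ numbers $\langle f,u_i\rangle$ and $\langle g,u_i\rangle$, with $O(m^2)$ operations and $O(m)$ workspace. For $A_j,B_j,\bar A,\bar B$, these numbers are running averages of kernel values. Also,
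$$\langle RA_j,B_j\rangle=\langle A_j,B_j\rangle-\langle(\mathrm{Id}-R)A_j,B_j\rangle .$$
A round therefore stores only its first $m$ observations and the first block of the current pair.

### 3.2. Complexity Analysis

Since $\delta_{\ell_*}>\delta/4$, all scales together store fewer than $4\cdot2^{\ell_*}<8/\sqrt\delta$ observations. The total number of stored points is at most
$$(1-\varepsilon)w+1+\varepsilon^{-1/2}+8/\sqrt\delta\le w$$
by (3), so Algorithm 1 is a $w$-point procedure. It does not need the unlimited numerical memory allowed by Definition 1. Online, it keeps $O(w)$ numbers and uses $O(w)$ amortized kernel evaluations and arithmetic operations per observation. The offline stage takes expected time polynomial in $M$.

## 4. Theoretical Properties

We first bound the ARL and EDD of Algorithm 1. We then give lower bounds for all $w$-point procedures and combine the two.

### 4.1. Average Run Length

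**Lemma 2** (ARL). *Under (A1) and (3), the stopping time $T$ of Algorithm 1 satisfies $\mathbb P_\infty(T=\Gamma)\ge1/2$ for every $p$. In particular, $\mathbb E_\infty[T]\ge\gamma$.*

### 4.2. Expected Detection Delay

**Lemma 3** (EDD). *Under (A1) and (3), for all $p,q$ with $D=\mathcal D(p,q)\ge\delta$, Algorithm 1 satisfies*
$$\mathrm{EDD}_{p,q}(T)\le C_\varepsilon\frac{\log\gamma}D+24\gamma\exp\Big\{-\frac{(1-\varepsilon)^6}2\,w^2D\Big\},\tag{4}$$
*where $C_\varepsilon$ depends only on $\varepsilon$. If $w\ge4(1-\varepsilon)^{-4}/\delta$, the second term can be omitted.*

Both lemmas are proved in Appendix B. The bound adapts to the actual size $D$ of the change, which the algorithm does not know.

### 4.3. Lower Bounds

Call $k$ *spherical* if it satisfies (A1) on the unit sphere of $\ell_2$ and has the form $k(x,y)=\psi(\langle x,y\rangle)$, with $\psi(1)=1$ and
$$\lambda=2\big(1-\psi(-1)\big)>0.$$
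Always $\lambda\le4$. The linear kernel $\langle x,y\rangle$ has $\lambda=4$, and the Gaussian kernel $e^{-\|x-y\|^2/2}$ has $\lambda=2(1-e^{-2})$.

**Theorem 1** (Invisible changes). *Let $k$ be spherical, let $d>w\ge1$ be integers, and let $M$ be arbitrary. Let $T$ be a $w$-point procedure with $\mathbb E_\infty[T]\ge\gamma$ for every $p$.*

*(a) For each integer $1\le j\le d-w$, there are $p,q$ with*
$$\mathcal D(p,q)=\frac{\lambda j}{d^2},\qquad\mathbb E_0[T]\ge\gamma\prod_{i=0}^{j-1}\Big(1-\frac w{d-i}\Big).$$

*(b) If $k$ is linear and $w\ge2$, there are $p,q$ with*
$$\mathcal D(p,q)\ge4\,\frac{\sqrt w-1}{\sqrt w+1}\Big(\frac1w-\frac1d\Big),\qquad\mathbb E_0[T]\ge\gamma\binom dw^{-1}.$$

*In both cases $p$ and $q$ are finitely supported in a subspace of dimension at most $d+1$.*

The proof is in Appendix C. It remains valid if the procedure knows $p$ and may store the entire stream, because only the bound on stored reference samples is used.

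### 4.4. Optimal Memory

Define
$$w_0=\min\Big\{\sqrt{\frac{\log\gamma}\delta},\ \frac1\delta\Big\}.$$

**Theorem 2** (Optimal memory). *The upper bounds below hold uniformly over kernels satisfying (A1).*

*(i) There is an absolute constant $C$ such that, for all $\gamma\ge2$ and $\delta\in(0,1]$,*
$$w\ge Cw_0\quad\Longrightarrow\quad\mathcal E_k(w,\gamma,\delta)\le C\,\frac{\log\gamma}\delta .$$
*For every spherical kernel,*
$$1\le w\le\frac\lambda8\,w_0\quad\Longrightarrow\quad\mathcal E_k(w,\gamma,\delta)\ge\frac{\sqrt\gamma}4 .$$

*(ii) Let $\gamma\to\infty$, $\delta\log\gamma\to0$ and $w/\sqrt{\log\gamma/\delta}\to a\in(0,\infty)$. If $a>\sqrt2$, then $\mathcal E_k=O(\log\gamma/\delta)$. For the linear kernel and any $a$, eventually $\mathcal E_k\ge\gamma^{1-0.614a^2}$. This exponent is positive for $a\le1.27$.*

*(iii) Let $\delta\to0$, $\delta\log\gamma\to\infty$ and $w\delta\to a\in(0,\infty)$. If $a>4$, then $\mathcal E_k=O(\log\gamma/\delta)$. For the linear kernel and $a<4$, we have $\mathcal E_k\ge\gamma^{1-o(1)}$.*

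*The implied constants in (ii) and (iii) depend on $a$.*

The proof is in Appendix D. As $\gamma\to\infty$, the lower bound in (i) exceeds $\log\gamma/\delta$ by a power of $\gamma$ whenever $\gamma\ge\delta^{-3}$. The same holds in (ii) for $a\le1.27$ when $\log(1/\delta)=o(\log\gamma)$, and always in (iii) for $a<4$.

**Remark 1** (The target delay). Additional memory cannot improve the worst-case order $\log\gamma/\delta$ in these ranges. For the linear kernel, every procedure with ARL at least $\gamma$ has worst-case delay at least $\log(\gamma\delta/8)/(9\delta)$. This follows from the standard change-of-measure argument (cf. Lai, 1998), recalled in Appendix D.

**Remark 2** (Which memory must grow). Algorithm 1 stores $O(\delta^{-1/2})$ observations from the stream, whatever the value of $\gamma$. The window therefore need not grow with the ARL. By Theorem 1, it is the number of stored *reference* samples that must grow, until it reaches order $1/\delta$.

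## 5. Conclusion and Discussions

For procedures based on kernel evaluations, and $\gamma\ge\delta^{-3}$ large, the worst-case memory needed for order-optimal delay is of order $\min\{\sqrt{\log\gamma/\delta},1/\delta\}$. This improves at least quadratically on the storage of the online kernel CUSUM, and no further improvement in order is possible in this class.

We have not determined the leading constant in the square-root regime, where the bounds $1.27$ and $\sqrt2$ differ by about eleven percent. The constant $C_\varepsilon$ is large, so (4) does not predict performance at moderate sample sizes. The lower bounds use dimension proportional to $w$ and leave room for smaller memory in fixed dimension. They also do not apply to explicit feature maps.

## Appendix A. Moments and Concentration

**Lemma 4** (Round statistic). *Fix the outcome of the offline stage. If the observations in a round are i.i.d. with distribution $\pi$, then*
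$$\mathbb E(S-\theta_\pi)^2\le\frac{6\,s_\pi(h_\pi+\zeta)^2}{Lm^2}+\frac{15}{Lm^4}.$$

*Proof.* Let $f$, $g$ and $u_{m+1}$ be the features of three further independent draws from $\pi$, and define $R_{m+1}$ by the same recursion. Since $\|u_{i+1}\|\le1$,
$$\|R_{i+1}f\|^2=\|R_if\|^2-(2-\|u_{i+1}\|^2)\langle R_if,u_{i+1}\rangle^2\le\|R_if\|^2-\langle R_if,u_{i+1}\rangle^2 .$$
This holds with any vector in place of $f$, so each $R_i$ is a contraction and $\|\mathrm{Id}-R\|\le2$. Summing over $i$ gives $\sum_{i=1}^m\langle R_if,u_{i+1}\rangle^2\le1$. The vector $u_{i+1}$ is independent of $R_if$ and distributed as $g$. By Jensen's inequality,
$$\mathbb E\langle Rf,g\rangle^2\le\frac1m\sum_{i=1}^m\mathbb E\langle R_if,g\rangle^2\le\frac1m.\tag{5}$$
Given $R$, centering in both arguments is an orthogonal projection in $L^2(\pi\otimes\pi)$. Hence (5) also holds with $f-\mu_\pi$ and $g-\mu_\pi$ in place of $f$ and $g$.

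Write $A_j=\mu_\pi+\alpha_j$ and $B_j=\mu_\pi+\beta_j$, and let $\bar\alpha,\bar\beta$ be the averages over $j$. Expanding (2) and using $\mu_\pi-\hat\mu=h_\pi+\zeta$ gives
$$S-\theta_\pi=\langle h_\pi+\zeta,\bar\alpha+\bar\beta\rangle+\frac1J\sum_{j=1}^J\langle R\alpha_j,\beta_j\rangle+\langle(\mathrm{Id}-R)\bar\alpha,\bar\beta\rangle .$$
We bound the second moment of each term.

- The first is at most $2s_\pi(h_\pi+\zeta)^2/(Jm)$, by independence.
- Given $R$, the second term is an average of $Jm^2$ uncorrelated centered variables, each distributed as $\langle R(f-\mu_\pi),g-\mu_\pi\rangle$. By (5), its second moment is at most $1/(Jm^3)$.
- The third is at most $4\,\mathbb E\|\bar\alpha\|^2\,\mathbb E\|\bar\beta\|^2\le4/(Jm)^2$.

The lemma follows from $(x+y+z)^2\le3(x^2+y^2+z^2)$ and $J=Lm$. ∎

**Lemma 5** (Compression error). *Under rules (a) and (b) of Algorithm 1, $\|\zeta\|^2\le(1-\varepsilon)^3\delta/4$. Under rule (c), conditionally on the reference samples, for all $h\in\mathcal H$, all distributions $\pi$ and all $t>0$,*
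$$\mathbb P\big(\langle h,\zeta\rangle>t\|h\|\big)\le2e^{-2(1-\varepsilon)r^2t^2},\qquad\mathbb P\big(s_\pi(\zeta)>t\big)\le2e^{-(1-\varepsilon)r^2t^2}.\tag{6}$$

*Proof.* Under (a), $\zeta=0$. For (b), note that every $f\in\mathcal H$ satisfies
$$\frac1M\sum_i\|f+\phi(X_i)-\bar\mu\|^2\le\|f\|^2+1.$$
Each greedy step therefore adds at most one to the squared norm of the partial sum. Thus $\|\zeta\|^2\le1/r\le(1-\varepsilon)^3\delta/4$.

For (c), first consider a single run of the walk. We have
$$\sum_i(z_i-z_i^0)v_i=\big(-2r\sqrt{1-\varepsilon}\,\zeta,\ 2\sqrt\varepsilon\,(|I|-r)\big).$$
By Lemma 1 and Chernoff's bound, the run is rejected with probability at most $e^{-2}$. Lemma 1 also gives
$$\mathbb Ee^{\langle h,\zeta\rangle}\le e^{\sigma^2\|h\|^2/2},\qquad\sigma^2=\frac1{4(1-\varepsilon)r^2}.$$
Chernoff's bound yields the first inequality in (6) with prefactor $1$.

Let $G$ be an independent standard normal variable. For $\|h\|\le1$,
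$$\mathbb Ee^{\langle h,\zeta\rangle^2/(4\sigma^2)}=\mathbb Ee^{G\langle h,\zeta\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{G^2/4}=\sqrt2 .$$
Take $h=\phi(y)$ and average over $y\sim\pi$. Jensen's inequality gives $\mathbb Ee^{s_\pi(\zeta)^2/(4\sigma^2)}\le\sqrt2$, and Markov's inequality yields the second inequality in (6) with prefactor $\sqrt2$.

Conditioning on acceptance multiplies probabilities by at most $(1-e^{-2})^{-1}<\sqrt2$, which proves (6). ∎

## Appendix B. Proofs of Lemmas 2 and 3

Put $\eta=\varepsilon/48$ and $\mathcal G_0=\{\|h_p\|\le\eta\sqrt\delta\}$. We have $\mathbb E\|h_p\|\le M^{-1/2}$, and changing one reference sample changes $\|h_p\|$ by at most $2/M$. McDiarmid's inequality gives $\mathbb P(\|h_p\|>M^{-1/2}+t)\le e^{-Mt^2/2}$. Hence, by (3),
$$\mathbb P(\mathcal G_0^c)\le\frac1{6\gamma}.\tag{7}$$

At scale $\ell$ we have $m^{-2}=\delta_\ell$. If $s_\pi(h_\pi+\zeta)^2\le20\delta_\ell$, then Lemma 4 and Chebyshev's inequality give, conditionally on the offline stage,
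$$\mathbb P\big(|S-\theta_\pi|\ge\varepsilon\delta_\ell/4\big)\le\frac{16\cdot135}{L\varepsilon^2}\le\frac1{10}.\tag{8}$$

*Proof of Lemma 2.* Define
$$\mathcal G_p=\mathcal G_0\cap\big\{\langle h_p,\zeta\rangle\le\sqrt\delta\,\|h_p\|\big\}\cap\big\{s_p(\zeta)\le\sqrt\delta\big\}.$$
Under rules (a) and (b), $\mathcal G_p=\mathcal G_0$ by Lemma 5. Under rule (c), (6) applies because $h_p$ is determined by the reference samples. Condition (3) gives $(1-\varepsilon)r^2\delta\ge100$. In all cases,
$$\mathbb P(\mathcal G_p)\ge1-\tfrac1{12}-4e^{-100}\ge\tfrac23 .$$

Fix an offline outcome in $\mathcal G_p$. For every $\ell\le\ell_*$ we have $\delta<4\delta_\ell$. By (1) and the triangle inequality,
$$\theta_p\le(\eta^2+2\eta)\delta\le\varepsilon\delta_\ell/4,\qquad s_p(h_p+\zeta)^2\le(1+\eta)^2\delta\le20\delta_\ell .$$
Under $\mathbb P_\infty$, the increments $\xi$ at one scale are i.i.d., and $\mathbb P(\xi=1)\le1/10$ by (8). Consequently $\mathbb E\,9^\xi\le1$. By the maximal inequality for nonnegative supermartingales, the partial sums of the increments starting from any given round reach $b$ with probability at most $9^{-b}$.

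The statistic $W_\ell$ can reach $b$ only if one of these partial sums does. Over all scales, at most $\Gamma\sum_\ell(2L4^\ell)^{-1}\le\Gamma$ rounds end by time $\Gamma$. So some $W_\ell$ reaches $b$ by time $\Gamma$ with conditional probability at most $\Gamma9^{-b}\le1/4$. Therefore $\mathbb P_\infty(T=\Gamma)\ge\frac23\cdot\frac34=\frac12$. ∎

*Proof of Lemma 3.*

*Step 1: the offline stage.* On $\mathcal G_0$, since $D\ge\delta$,
$$(1-\eta)\sqrt D\le\|h_q\|\le(1+\eta)\sqrt D .$$
In particular $\|h_q\|^2\ge(1-\varepsilon)D$. Define
$$\mathcal G_q=\mathcal G_0\cap\Big\{\langle-h_q,\zeta\rangle\le\tfrac{1-\varepsilon}2\|h_q\|^2\Big\}\cap\big\{s_q(\zeta)\le\sqrt D\big\}.$$
Under rules (a) and (b), Lemma 5 and the Cauchy–Schwarz inequality give $\mathcal G_q=\mathcal G_0$. One of these rules applies whenever $w\ge4(1-\varepsilon)^{-4}/\delta$.

Under rule (c), use the first bound in (6) with $h=-h_q$ and $t=(1-\varepsilon)\|h_q\|/2$, and the second with $t=\sqrt D$. Together with (7) and $r\ge(1-\varepsilon)w$, this gives
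$$\mathbb P(\mathcal G_q^c)\le\frac1{6\gamma}+4\exp\Big\{-\frac{(1-\varepsilon)^6}2w^2D\Big\}.\tag{9}$$
Under rules (a) and (b) the last term is absent.

*Step 2: the delay on $\mathcal G_q$.* Let $\ell$ be the least nonnegative integer with $\delta_\ell\le D$. Then $\ell\le\ell_*$ and $D\le4\delta_\ell$. On $\mathcal G_q$,
$$\theta_q\ge\varepsilon\|h_q\|^2\ge\tfrac34\varepsilon\delta_\ell,\qquad s_q(h_q+\zeta)^2\le(2+\eta)^2D\le20\delta_\ell .$$
By (8), rounds at this scale that begin after the change have i.i.d. increments with $\mathbb P(\xi=1)\ge9/10$. Their partial sums have drift at least $4/5$, so they reach $b$ after at most $5b/4$ rounds in expectation. The statistic $W_\ell$ dominates these partial sums.

A round has length $n_\ell\le3L/\delta_\ell\le12L/D$, and at most one round straddles the change. Hence, for every $\kappa$ and every offline outcome in $\mathcal G_q$, the conditional expectation of $(T-\kappa)^+$ is at most $n_\ell(1+5b/4)$.

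*Step 3: conclusion.* Only $\kappa<\Gamma$ enters the definition of the EDD. For such $\kappa$, Lemma 2 gives $\mathbb P_\kappa(T>\kappa)=\mathbb P_\infty(T>\kappa)\ge1/2$. Since $T\le\Gamma\le3\gamma$,
$$\mathbb E_\kappa[T-\kappa\mid T>\kappa]\le\frac{24L}D\Big(1+\frac{5b}4\Big)+6\gamma\,\mathbb P(\mathcal G_q^c).$$
Now (4) follows from (9), $b=O(\log\gamma)$ and $D\le4$. ∎

## Appendix C. Proof of Theorem 1

**Lemma 6** (Reflection). *Let $k$ be spherical, let $U$ be an orthogonal map of $\ell_2$, and let $q$ be the image of $p$ under $U$. For a $w$-point procedure, let $\mathcal A_U$ be the event that $UX_i=X_i$ for all $i\in I$. Then*
$$\mathbb E_0[T\mathbf 1_{\mathcal A_U}]=\mathbb E_\infty[T\mathbf 1_{\mathcal A_U}].$$

*Proof.* Let $Y_1,Y_2,\dots$ be i.i.d. with distribution $p$. Run the procedure on $(Y_t)$ and on $(UY_t)$, with the same seed and reference samples. The two runs have laws $\mathbb P_\infty$ and $\mathbb P_0$. On $\mathcal A_U$, for all $s,t$ and all $i\in I$,
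$$k(UY_s,UY_t)=k(Y_s,Y_t),\qquad k(X_i,UY_t)=k(UX_i,UY_t)=k(X_i,Y_t).$$
By induction on $t$, the runs see the same Gram matrices and make the same decisions. They therefore stop at the same time. ∎

Suppose $\mathcal U$ is a finite family of orthogonal maps, and every set of at most $w$ points in the support of $p$ is fixed pointwise by at least a fraction $\beta$ of the family. Averaging Lemma 6 over $\mathcal U$ gives
$$\max_{U\in\mathcal U}\mathbb E_0[T]\ \ge\ \mathbb E_\infty\Big[T\cdot\frac1{|\mathcal U|}\sum_{U\in\mathcal U}\mathbf 1_{\mathcal A_U}\Big]\ \ge\ \beta\gamma.\tag{10}$$
The maximizing $U$ is deterministic. Thus $q$ depends on neither the seed nor the reference samples.

*Proof of (a).* Let $p$ be uniform on orthonormal vectors $\mathbf e_1,\dots,\mathbf e_d$. For each $j$-element set $V\subset\{1,\dots,d\}$, let $U_V$ change the signs of the coordinates in $V$, and let $q_V$ be the image of $p$. Then
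$$\mu_p-\mu_{q_V}=\frac1d\sum_{i\in V}\big(\phi(\mathbf e_i)-\phi(-\mathbf e_i)\big).$$
Each summand has squared norm $\lambda$. The summands are orthogonal, because $k(\pm\mathbf e_i,\pm\mathbf e_l)=\psi(0)$ for $i\ne l$. Hence $\mathcal D(p,q_V)=\lambda j/d^2$.

A set of at most $w$ basis vectors is fixed by $U_V$ whenever $V$ avoids their indices. So (10) applies with
$$\beta=\binom{d-w}j\Big/\binom dj=\prod_{i=0}^{j-1}\Big(1-\frac w{d-i}\Big).$$

*Proof of (b).* Let $\mathbf e_0,\dots,\mathbf e_d$ be orthonormal and put $\tau=w^{-1/2}$. Let $p$ be uniform on the unit vectors
$$x_i=\sqrt\tau\,\mathbf e_0+\sqrt{1-\tau}\,\mathbf e_i,\qquad1\le i\le d .$$
For each $w$-element set $V\subset\{1,\dots,d\}$, let $P_V$ be the orthogonal projection onto the span of $\{x_i:i\in V\}$. Let $U_V=2P_V-\mathrm{Id}$, and let $q_V$ be the image of $p$. Every set of at most $w$ support points is fixed by some $U_V$, so (10) applies with $\beta=\binom dw^{-1}$.

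It remains to compute the MMD. Let $x_V=w^{-1}\sum_{i\in V}x_i$ and $g_n=\tau+(1-\tau)/n$. For $i\in V$,
$$\langle\mu_p,x_i\rangle=\|\mu_p\|^2=g_d,\qquad\langle x_V,x_i\rangle=\|x_V\|^2=g_w .$$
It follows that $P_V\mu_p=(g_d/g_w)x_V$. Since $\mu_{q_V}=U_V\mu_p$,
$$\mathcal D(p,q_V)=4\|\mu_p-P_V\mu_p\|^2=4\Big(g_d-\frac{g_d^2}{g_w}\Big)=4\,\frac{g_d}{g_w}(1-\tau)\Big(\frac1w-\frac1d\Big).$$
Finally, $g_d\ge\tau$ and $g_w\le\tau+\tau^2$, so $g_d/g_w\ge1/(1+\tau)$. This gives the stated bound. ∎

## Appendix D. Proof of Theorem 2

In each upper bound we choose $M$ to satisfy (3) and apply Lemmas 2 and 3.

*Part (i).* Take $\varepsilon=1/2$ and $C$ large. Since $w_0\ge\sqrt{(\log2)/\delta}$, the condition on $w$ in (3) holds. If $w_0=1/\delta$, then $w\ge64/\delta$ and the second term of (4) is absent. Otherwise $w^2\delta\ge128\log\gamma$, and that term is at most $24$. This proves the upper bound.

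For the lower bound, apply Theorem 1(a) with $d=2w$ and $j=\lceil4w^2\delta/\lambda\rceil$. Then $\mathcal D(p,q)\ge\delta$, and $j\le w$ because $4w\delta/\lambda\le1/2$. The factors $(w-i)/(2w-i)$ decrease in $i$, and their product over $0\le i<w$ is $\binom{2w}w^{-1}\ge4^{-w}$. The product of the first $j$ factors is therefore at least $4^{-j}$. Also,
$$j\le1+\frac\lambda{16}\log\gamma\le1+\frac14\log\gamma .$$
Hence $\mathbb E_0[T]\ge\frac14\gamma^{1-(\log4)/4}\ge\frac14\sqrt\gamma$.

*Part (ii).* Here $w^2\delta\to\infty$, so the condition on $w$ in (3) eventually holds for any fixed $\varepsilon$. If $a>\sqrt2$, choose $\varepsilon$ with $(1-\varepsilon)^6a^2>2$. The second term of (4) then tends to zero, uniformly in $D\ge\delta$.

For the lower bound, apply Theorem 1(a) with $\lambda=4$, $d=\lceil7w/5\rceil$ and $j=\lceil\delta d^2/4\rceil$. Then $\mathcal D(p,q)\ge\delta$ and
$$j=(0.49a^2+o(1))\log\gamma,\qquad j/w=O\big(\sqrt{\delta\log\gamma}\big)\to0 .$$
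So eventually $j\le d-w$, and the factors in the product tend to $2/7$ uniformly. Therefore
$$\mathbb E_0[T]\ge\gamma^{\,1-0.49a^2\log(7/2)-o(1)}.$$
The claim follows because $0.49\log(7/2)=0.61385\ldots<0.614$.

*Part (iii).* Again $w^2\delta\to\infty$. If $a>4$, choose $\varepsilon$ with $4(1-\varepsilon)^{-4}<a$ and use the last statement of Lemma 3.

If $a<4$, fix an integer $K$ with $4(1-1/K)>a$ and apply Theorem 1(b) with $d=Kw$. Since $w\to\infty$ and $w\delta\to a$, eventually $\mathcal D(p,q)\ge\delta$. Moreover,
$$\binom dw\le2^{Kw}=e^{O(1/\delta)}=\gamma^{o(1)},$$
so $\mathbb E_0[T]\ge\gamma^{1-o(1)}$. ∎

*Derivation of Remark 1.* Let $p$ be uniform on $\{\pm\mathbf e_1\}$, and let $q$ be the distribution on the same two points with mean $\sqrt\delta\,\mathbf e_1$. Then $\mathcal D(p,q)=\delta$ and $\mathrm{KL}(q\|p)\le\chi^2(q\|p)=\delta$. Suppose $T$ has ARL at least $\gamma$ and finite delay $\Delta\ge1$, and put $n=\lceil2\Delta\rceil\le3\Delta$.

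There is a $\kappa$ with $\mathbb P_\infty(T>\kappa)>0$ and $\mathbb P_\infty(T\le\kappa+n\mid T>\kappa)\le2n/\gamma$. Otherwise, comparison with a geometric variable would give $\mathbb E_\infty[T]\le\gamma/2$. Under $\mathbb P_\kappa$, the same conditional probability is at least $1/2$ by Markov's inequality. The data-processing inequality now gives
$$n\delta\ge\tfrac12\log\frac\gamma{2n}-\log2 .$$
Thus $\gamma\delta\le8n\delta\,e^{2n\delta}\le8e^{3n\delta}$, and so $\Delta\ge\log(\gamma\delta/8)/(9\delta)$. ∎
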